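# The Price of Choosing the Number of Percentile Intervals from the Data: Exact Exponents for Lipschitz Regression with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract:* - The OLP method estimates the distribution of $E(Y|X)$ by averaging $Y$ over $k$ intervals bounded by sample percentiles of $X$. We ask how close a data-driven choice of $k$ can come to the best $k$ in expected Kantorovich distance. We assume that $X$ is continuous, that $E(Y|X)$ is a 1-Lipschitz function of the percentile rank of $X$, and that the noise is independent and standard normal. With $n$ observations, the smallest achievable worst-case ratio of the two risks is $n^{1/6+o(1)}$. If both the rule and the benchmark use only powers of two, it is $n^{1/9+o(1)}$, and an explicit rule attains this exponent. The lower bounds hold for arbitrary estimators and need only two candidate values of $k$.

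*Key-Words:* - Conditional Expectation, Percentile Intervals, Kantorovich Metric, Oracle Inequality, Lower Bound, Convex Order.

## 1 Introduction

This paper concerns the limits of tuning an estimator of the distribution of $E(Y|X)$. Lando and Ortobelli [1], building on [2], cut a bivariate sample into $k$ groups at the percentiles of $X$ and take the distribution of the group means of $Y$. They call this the OLP method. They assess it in the Kantorovich and Kolmogorov metrics, and they propose to compute $k$ from the sample correlation. It is natural to ask whether a better rule could do almost as well as an oracle who knows the best $k$.

For other losses this is possible. Under squared error for the regression function, penalized rules come within a constant factor of the best regular partition, and under further conditions within a factor $1+o(1)$; see [3], [4]. A constant factor is also attainable for the bandwidth of a density estimate in $L^1$ [5].

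The distribution of $E(Y|X)$ behaves differently. Averaging within groups contracts it, noise in the group means spreads it, and the two errors can cancel. The oracle profits from this cancellation even when the data do not reveal where it occurs.

We measure this advantage for the Kantorovich metric, Lipschitz regression functions and standard normal noise. Every rule loses a factor $n^{1/6-o(1)}$ for some regression function. Between the nested partitions given by powers of two, every rule still loses $n^{1/9-o(1)}$. Both exponents are exact: a factor $O(n^{1/6})$ is attainable for every set of candidates, and a factor $O(n^{1/9})$ for every set ordered by divisibility. To our knowledge, these are the first such results for this problem.

The closest earlier lower bound is that of Lepski, Nemirovski and Spokoiny [6]; see [7] for later developments. In white noise, the $L^1$ norm of a Lipschitz signal cannot be estimated faster than $n^{-1/3}$, up to logarithms. The same therefore holds for the distribution of its values. This does not limit the choice of $k$, because the oracle might be equally inaccurate on the difficult signals. We show that the exponent $1/3$ persists among functions for which one of two specified OLP estimators has risk $O(n^{-1/2})$.

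We borrow moment-matching priors from [6] and their analysis by Hermite polynomials from [8]. Our selection rule compares a smoothed estimator with a finer one, in the spirit of [9].

Section 2 formulates the problem and studies the sampling error. Section 3 proves the lower bounds. Section 4 constructs the rule for nested partitions, and Section 5 concludes.

## 2 Problem Formulation

We observe $n\ge3$ independent copies of $(X,Y)$, where $X$ has a continuous distribution function $F_X$ and

$$Y=f(U)+\xi,\qquad U=F_X(X). \tag{1}$$

Here $\xi\sim N(0,1)$ is independent of $X$, and $f$ belongs to the class $\mathcal L$ of 1-Lipschitz functions on $[0,1]$. The target is the law $\mu=\mu_f$ of $E(Y|X)=f(U)$. Our rules use $X$ only through its ranks, and our lower bounds allow $F_X$ to be known. We may therefore take $X=U$, uniform on $[0,1]$.

The Kantorovich distance is $W(\nu,\nu')=\int|F_\nu-F_{\nu'}|$. It equals the minimum of $E|V-V'|$ over couplings of $V\sim\nu$ and $V'\sim\nu'$. We write $\gamma_s=N(0,s^2)$ and

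$$\pi_\nu(t)=\int(v-t)_+\,\nu(dv).$$

Then $|\pi_\nu-\pi_{\nu'}|\le W(\nu,\nu')$ and $\pi_{\nu*\gamma_s}=\pi_\nu*\gamma_s$. If $V$ is a conditional expectation of a square integrable $V'$, their laws are in convex order:

$$\pi_{\nu'}\ge\pi_\nu,\qquad \int(\pi_{\nu'}-\pi_\nu)=\tfrac12E(V'-V)^2. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1 The OLP Method and the Price of Selection

For $1\le k\le n$ let $r_j=\lceil nj/k\rceil$. Group $j$ consists of the $n_j=r_j-r_{j-1}$ observations whose $X$-ranks lie in $(r_{j-1},r_j]$. Its weight $w_j=n_j/n$ lies in $[1/(2k),2/k]$. If $\hat a_j$ is the mean of $Y$ in group $j$, the OLP estimator and its risk are

$$\hat\nu_k=\sum_{j=1}^k w_j\delta_{\hat a_j},\qquad R_f(k)=E_fW(\hat\nu_k,\mu_f).$$

For a nonempty set $\mathcal K\subseteq\{1,\dots,n\}$, the oracle risk is $R_f(\mathcal K)=\min_{k\in\mathcal K}R_f(k)$. The *price of selection* is

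$$\Pi_n(\mathcal K)=\inf_{\hat k}\ \sup_{f\in\mathcal L}\ \frac{E_fW(\hat\nu_{\hat k},\mu_f)}{R_f(\mathcal K)},$$

where $\hat k$ ranges over all data-driven choices from $\mathcal K$.

Let $\sigma_k=\sqrt{k/n}$. Let $\theta_j$ be the mean of $f$ on $(r_{j-1}/n,r_j/n]$, and let $f_k$ be the step function with these values. Then $\|f-f_k\|_\infty\le1/k$. The group means $\bar\xi_j$ of the noise are independent $N(0,1/n_j)$ variables. Define

$$\mu_k=\sum_jw_j\delta_{\theta_j},\qquad \tilde\nu_k=\sum_jw_j\delta_{\theta_j+\bar\xi_j},\qquad \nu_k=E\tilde\nu_k.$$

Let $\zeta=\sum_i\int_{(i-1)/n}^{i/n}|U_{(i)}-u|\,du$, which is the distance $W$ between the empirical law of $U$ and the uniform law. The Lipschitz condition and the binomial variance formula give

$$W(\hat\nu_k,\tilde\nu_k)\le\zeta,\qquad E\zeta^2\le1/n. \tag{3}$$

Since $|n_j^{-1/2}-\sigma_k|\le C(k/n)^{3/2}$, we also have

$$W(\nu_k,\mu_k*\gamma_{\sigma_k})\le Cn^{-1/2}\qquad(k\le n^{2/3}). \tag{4}$$

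The mean of $\hat\nu_k$ is $\bar Y$, so $R_f(k)\ge E|\bar Y-EY|\ge E|\bar\xi|$. Together with (3), this yields

$$\sqrt{2/(\pi n)}\le R_f(k)\le n^{-1/2}+\sqrt{2k/n}+1/k. \tag{5}$$

Put $K_0=\lceil n^{1/3}\rceil$. If $\hat k$ minimizes $W(\hat\nu_k,\hat\nu_{K_0})$ over $\mathcal K$, then for every $k\in\mathcal K$,

$$W(\hat\nu_{\hat k},\mu)\le W(\hat\nu_k,\mu)+2W(\hat\nu_{K_0},\mu).$$

By (5), it follows that

$$\Pi_n(\mathcal K)\le Cn^{1/6}\quad\text{for every }\mathcal K. \tag{6}$$

### 2.2 The Sampling Error

For a scale $s>0$, let $I_i=[is,(i+1)s)$ and

$$S_s(\nu)=\sum_{i\in\mathbb Z}\sqrt{\nu(I_i)}.$$

If $\nu$ is carried by $m$ of these intervals, then $S_s(\nu)\le\sqrt m$. This quantity governs the random fluctuation of the OLP estimator.

**Lemma 1.** *(a) If $L\ge1$ and $s'\ge s/L$, then $S_{s'}(\nu)\le(L+2)S_s(\nu)$.*

*(b) Suppose $\nu'$ is discrete and all its atoms have mass at least $1/(2k)$. For every coupling of $V\sim\nu$ and $V'\sim\nu'$,*

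$$S_s(\nu')\le8S_s(\nu)+3\sqrt k\,P(|V-V'|>2s).$$

**Proof.** Each interval of the $s$-grid meets at most $L+2$ intervals of the $s'$-grid. Subadditivity of the square root gives (a).

For (b), put $p_i=\nu'(I_i)$ and $e_i=P(V'\in I_i,\ |V-V'|>2s)$. Then $p_i\le e_i+\sum_{|l|\le2}\nu(I_{i+l})$. If $e_i\le p_i/2$, then $\sqrt{p_i}\le\sqrt2\sum_{|l|\le2}\sqrt{\nu(I_{i+l})}$. Otherwise $p_i\ge1/(2k)$, and $\sqrt{p_i}\le\sqrt{2k}\,p_i\le2\sqrt{2k}\,e_i$. Sum over $i$. ∎

**Lemma 2.** *Let $\Lambda=\sum_jw_j\Lambda_j$ be a convex combination of independent random probability measures, with fixed weights $w_j\le2/k$. Suppose $\Lambda_j$ is supported within distance $sV_j$ of a fixed point $c_j$, where $P(V_j\ge v)\le Le^{-v}$ for $v\ge0$. Put $\beta=\sum_jw_j\delta_{c_j}$. Then, with $C$ depending only on $L$,*

$$S_s(E\Lambda)\le CS_s(\beta),\qquad \big(E\,W(\Lambda,E\Lambda)^2\big)^{1/2}\le C\frac{s}{\sqrt k}S_s(\beta).$$

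**Proof.** Let $c_j\in I_l$ and $t\in I_i$. Unless $V_j\ge|i-l|-1$, we have $\Lambda_j(I_i)=0$ and $F_{\Lambda_j}(t)=1\{c_j\le t\}$. With $P_i=\sum_l\beta(I_l)e^{-|i-l|}$, it follows that

$$E\Lambda(I_i)\le CP_i,\qquad \operatorname{Var}F_\Lambda(t)\le CP_i/k.$$

Now use $\sum_i\sqrt{P_i}\le CS_s(\beta)$ and Minkowski's integral inequality. ∎

In particular,

$$S_{\sigma_k}(\nu_k)\le CS_{\sigma_k}(\mu_k),\qquad \big(E\,W(\tilde\nu_k,\nu_k)^2\big)^{1/2}\le Cn^{-1/2}S_{\sigma_k}(\mu_k). \tag{7}$$

Conversely, a small risk forces both $S_{\sigma_k}(\mu_k)$ and $k$ to be small.

**Lemma 3.** *Let $f\in\mathcal L$ and $1\le k\le n$.*

*(a) We have $W(\nu_k,\mu)\le CR_f(k)$ and $S_{\sigma_k}(\mu_k)\le C\sqrt n\,R_f(k)$.*

*(b) There are absolute constants $L_0\ge1$ and $c_0>0$ such that $k\ge L_0n^{1/3}$ implies $R_f(k)\ge c_0n^{-4/9}$.*

**Proof.** Write $R=R_f(k)$ and use the grid of scale $\sigma_k$.

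(a) By (3) and (5), $EW(\tilde\nu_k,\mu)\le CR$. Jensen's inequality gives the first claim.

For $t\in I_i$, let $\chi_j=1\{\theta_j+\bar\xi_j\le t\}$, and let $\chi_j'$ be independent copies. Symmetrization, Khintchine's inequality and Jensen's inequality give

$$2E|F_{\tilde\nu_k}(t)-F_\mu(t)|\ge E\Big|\sum_jw_j(\chi_j-\chi_j')\Big|\ge c\Big(\sum_jw_j^2\big(E|\chi_j-\chi_j'|\big)^2\Big)^{1/2}.$$

If $\theta_j\in I_i$, then $|t-\theta_j|\sqrt{n_j}\le\sqrt2$, so $E|\chi_j-\chi_j'|\ge c$. The right side is therefore at least $c\sqrt{\mu_k(I_i)/k}$. Integration in $t$ gives $CR\ge cn^{-1/2}S_{\sigma_k}(\mu_k)$.

(b) Let $p=\max_i\mu_k(I_i)$, and take $t$ in an interval attaining the maximum. Since $1\le\sqrt p\,S_{\sigma_k}(\mu_k)$, part (a) gives $p\ge c/(nR^2)$. For an absolute $c_1>0$,

$$\pi_{\nu_k}(t)-\pi_{\mu_k}(t)=\sum_jw_jE(\bar\xi_j-|\theta_j-t|)_+\ge c_1\sigma_kp.$$

A group contributes to $\pi_\mu(t)-\pi_{\mu_k}(t)$ only if $f-t$ changes sign on its interval. It then contributes at most $w_j/k$, and $|\theta_j-t|\le1/k\le\sigma_k$. Hence $\pi_\mu(t)-\pi_{\mu_k}(t)\le3p/k$.

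As $k\sigma_k\ge L_0^{3/2}$, a large $L_0$ ensures $3/k\le c_1\sigma_k/2$. Then

$$CR\ge W(\nu_k,\mu)\ge c_1\sigma_kp/2\ge cn^{-4/3}R^{-2},$$

which proves (b). ∎

## 3 Two Lower Bounds

In this section $\delta\in(0,1/6)$ is fixed, $d=\lceil1/\delta\rceil$, and $n$ is large. Constants may depend on $\delta$. We identify densities with their laws, and $\sigma\cdot\nu$ denotes the law of $\sigma V$ for $V\sim\nu$.

We shall choose integers $k_1<k_2\le2k_1$ and a common multiple $M$ such that

$$k_1\asymp n^{1/3-2\delta},\qquad M\asymp n^{1/3},\qquad \sigma:=\sigma_{k_1}\asymp n^{-1/3-\delta}. \tag{8}$$

The intervals $[(j-1)/M,j/M]$ are called *cells*.

Let $\omega$ interpolate linearly the points $(0,0)$, $(1/4,1)$, $(3/4,-1)$, $(1,0)$, and vanish outside $[0,1]$. A *wave of amplitude $A\ge0$* on $[x,x+h]$ is the function $u\mapsto\sigma A\,\omega((u-x)/h)$. Its integral is zero, and its values on that interval are uniformly distributed on $[-\sigma A,\sigma A]$.

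For $A\sim\rho$, let $T\rho$ be the law of $AV$, where $V$ is independent of $A$ and uniform on $[-1,1]$. We use Khintchine's representation of unimodal laws. If $q$ is an even $C^1$ density that is nonincreasing on $[0,\infty)$, then

$$q=T\rho\quad\text{for}\quad\rho(da)=-2aq'(a)\,da,\ a>0. \tag{9}$$

Indeed, the density of $T\rho$ at $v$ is $\int_{|v|}^\infty(2a)^{-1}\rho(da)=q(v)$. The moment of order $2r$ of $\rho$ is $2r+1$ times that of $q$.

Fix a function $f_0$, a set $\mathcal J$ of cells, and laws $\rho_1,\rho_2$ on $[0,\infty)$. *Prior $i$* generates $f$ by adding to $f_0$, independently on each cell of $\mathcal J$, a wave with amplitude drawn from $\rho_i$ and an independent fair sign. Let $\bar\mu_i$ be the prior mean of $\mu_f$. Let $\beta_i$ be the empirical law of the means of $f_0$ on the intervals $[(j-1)/k_i,j/k_i]$.

**Lemma 4.** *Assume (8), and let $1\le Q=o(k_1)$. Suppose that:*

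*(i) $\rho_1,\rho_2$ do not depend on $n$, have sub-Gaussian tails, and have equal even moments up to order $2d$;*

*(ii) $f_0$ is $\frac12$-Lipschitz, satisfies $|f_0|\le2Q\sigma$, and oscillates by at most $4\sigma$ on each cell;*

*(iii) $W(\beta_i*\gamma_{\sigma_{k_i}},\bar\mu_i)\le C\sqrt{Q/n}$ for $i=1,2$, and $W(\bar\mu_1,\bar\mu_2)\ge c\sigma$.*

*Then, for large $n$ and every estimator $\hat\mu$, some $f\in\mathcal L$ satisfies*

$$R_f(\{k_1,k_2\})\le C'\sqrt{Q/n},\qquad E_fW(\hat\mu,\mu_f)\ge c'\sigma.$$

**Proof.** *The oracle risk.* Let $\mathcal G_i$ be the event that all random amplitudes are at most $\log n$ and that $W(\mu_f,\bar\mu_i)\le\sqrt{Q/n}$. Apply Lemma 2, with $s=\sigma$, to the laws of $f$ on the $M$ cells. It bounds the prior mean of $W(\mu_f,\bar\mu_i)$ by $C\sigma\sqrt{Q/M}=o(\sqrt{Q/n})$. Together with the tail assumption, this shows that $\mathcal G_i$ has probability $1-o(1)$ under prior $i$.

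On $\mathcal G_i$ the random waves have slopes at most $4M\sigma\log n=o(1)$, so $f\in\mathcal L$. Take $k=k_i$. Since $k$ divides $M$, the functions $f$ and $f_0$ have the same mean on $[(j-1)/k,j/k]$. This mean is within $1/n$ of $\theta_j$, because the endpoints of the two intervals differ by at most $1/n$. Hence $S_{\sigma_k}(\mu_k)\le C\sqrt Q$.

The two associated step functions differ by at most $1/n$, except on a set of measure at most $k/n$, where they differ by at most $2/k$. Thus $W(\mu_k,\beta_i)\le3/n$. Now apply the triangle inequality along

$$\hat\nu_k,\quad\tilde\nu_k,\quad\nu_k,\quad\mu_k*\gamma_{\sigma_k},\quad\beta_i*\gamma_{\sigma_k},\quad\bar\mu_i,\quad\mu_f.$$

By (3), (7), (4) and (iii), we obtain $R_f(k_i)\le C\sqrt{Q/n}$ on $\mathcal G_i$.

*The priors are indistinguishable.* With probability $1-o(1)$, every cell contains at most $2n/M$ design points. Condition on such a design and subtract $f_0$. Under either prior, the data in different cells are independent.

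In a cell of $\mathcal J$, the data are a standard normal vector plus $\pm A\mathbf b$, where $\mathbf b$ is known and

$$b^2:=|\mathbf b|^2\le2n\sigma^2/M\le Cn^{-2\delta}.$$

If $b=0$ the two laws agree. Otherwise, let $Z$ be the coordinate of the data along $\mathbf b$. The likelihood ratio with respect to pure noise is

$$E_i\,e^{\pm bAZ-b^2A^2/2}=\sum_{r\ge0}\frac{b^{2r}E_i(A^{2r})}{(2r)!}H_{2r}(Z),$$

where $E_i$ averages over the amplitude and sign, and the Hermite polynomial $H_m$ has norm $\sqrt{m!}$ in $L^2(\gamma_1)$.

By (i), $E_iA^{2r}\le C^r\sqrt{(2r)!}$, and the terms with $r\le d$ agree for $i=1,2$. The total variation distance in one cell is therefore at most $\sum_{r>d}(Cb^2)^r\le Cn^{-2}$. Summing over cells shows that the two laws of the sample are at total variation distance $o(1)$.

*Conclusion.* Consider the test that chooses the $\bar\mu_i$ nearer to $\hat\mu$. Under one of the priors it errs with probability at least $1/2-o(1)$. Under that prior, with probability at least $1/2-o(1)$, the event $\mathcal G_i$ holds and

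$$W(\hat\mu,\mu_f)\ge c\sigma/2-\sqrt{Q/n}\ge c\sigma/4.$$

Some $f$ in $\mathcal G_i$ therefore has the stated risk. ∎

It remains to build two priors for which the cancellation of errors occurs at different values of $k$.

**Proposition 5.** *In model (1), for every $\delta\in(0,1/6)$ there are $c,C>0$ such that the following holds for all large $n$.*

*(a) There are $k_1,k_2\le n$ such that, for every estimator $\hat\mu$, some $f\in\mathcal L$ satisfies*

$$R_f(\{k_1,k_2\})\le Cn^{-1/2},\qquad E_fW(\hat\mu,\mu_f)\ge cn^{-1/3-\delta}.$$

*(b) There is a power of two $k\le n/2$ such that, for every estimator $\hat\mu$, some $f\in\mathcal L$ satisfies*

$$R_f(\{k,2k\})\le Cn^{-4/9},\qquad E_fW(\hat\mu,\mu_f)\ge cn^{-1/3-\delta}.$$

**Proof of (a).** We shall place waves that are cut in half by one partition and averaged out by the other.

*The amplitude laws.* For a law $\alpha$ on $[1,2]$, define

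$$\alpha^\circ=\tfrac45\delta_0+\tfrac15\,\mathrm{Law}(\pm A/16),\qquad A\sim\alpha,$$

with a fair sign. Let $\alpha_2$ be uniform on $[1,2]$. For a sufficiently large integer $N\ge15$, there is a law $\alpha_1$ on $[1,2]$, with density at most 2, such that $\alpha_1^\circ$ and $\alpha_2^\circ*\gamma_{1/\sqrt N}$ have equal moments up to order $2d$.

To see this, note that the even moments required of $\alpha_1$ differ from those of $\alpha_2$ by $O(1/N)$. The Gram matrix of $1,a^2,\dots,a^{2d}$ in $L^2[1,2]$ is invertible. So these moments, and total mass one, are obtained by adding an even polynomial of size $O(1/N)$ to the uniform density. Fix such an $N$, depending only on $d$.

The laws

$$q_1=\alpha_1^\circ*\gamma_1,\qquad q_2=\alpha_2^\circ*\gamma_{\sqrt{1+1/N}}$$

have equal moments up to order $2d$. They are distinct. Otherwise, dividing characteristic functions would give $\alpha_1^\circ=\alpha_2^\circ*\gamma_{1/\sqrt N}$, although the left side has an atom.

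Each $q_i$ is a mixture of densities proportional to $e^{-v^2/(2s^2)}\cosh(bv/s^2)$, with $0\le b\le1/8$ and $1\le s^2\le16/15$. These decrease for $v>0$. By (9), $q_i=T\lambda_i$ for a law $\lambda_i$. The central Gaussian component alone shows that the density of $\lambda_i$ on $[1,2]$ is at least

$$\tfrac45\cdot2a^2s^{-3}\varphi(a/s)\ge\tfrac14,$$

where $\varphi$ is the standard normal density. Hence

$$\rho_i=\tfrac{20}{19}\Big(\lambda_i-\tfrac1{40}(\alpha_1+\alpha_2)\Big)$$

are probability laws, and they satisfy (i).

*The function $f_0$.* Let $m\asymp n^{1/3-2\delta}$ be a multiple of 10. Put $k_1=Nm$ and $k_2=(N+1)m$, and let $M\asymp n^{1/3}$ be a multiple of $8N(N+1)m$.

Call the point $j/k_i\in(0,1)$ *eligible of type $i$* if $j$ is even and the fractional part of $jm/k_i$ lies in $[1/3,2/3]$. Each of the $m$ periods contains at least $k_i/(6m)-1\ge k_i/(10m)$ such points. Since

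$$\frac{jk_2}{k_1}=j+\frac jN,\qquad \frac{jk_1}{k_2}=j-\frac j{N+1},$$

an eligible point is at distance at least $1/(3k_2)$ from every point of the other grid.

For each $i$, choose $k_i/10$ eligible points of type $i$ and centre at each a wave of length $1/(4k_i)$. Take as amplitudes equally spaced quantiles of $\alpha_i$, so that their empirical law is within $C/k_1$ of $\alpha_i$ in $W$. These waves have disjoint supports, because $1/(8k_1)+1/(8k_2)<1/(3k_2)$.

Let $f_0$ be the sum of the waves of both types. Their supports are unions of cells, of total length $1/40$ for each type. Let $\mathcal J$ consist of the remaining cells. We have $|f_0|\le2\sigma$, and the slopes of $f_0$ are $O(k_2\sigma)=o(1)$. So (ii) holds with $Q=1$.

*Verification of (iii).* A wave of type $i$ and amplitude $A$ gives means $\pm\sigma A/16$ to two adjacent intervals of the $k_i$-grid. No other wave of that type meets these intervals, because $j$ is even. The wave lies inside a single interval of the other grid and does not change its mean. Thus $W(\beta_i,\sigma\cdot\alpha_i^\circ)\le C\sigma/k_1$.

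Since $\sigma_{k_2}^2=\sigma^2(1+1/N)$, the law $\beta_i*\gamma_{\sigma_{k_i}}$ is within $C\sigma/k_1$ of $\sigma\cdot q_i$. So is $\bar\mu_i$, because

$$T\Big(\tfrac{19}{20}\rho_i+\tfrac1{40}\alpha_1+\tfrac1{40}\alpha_2\Big)=q_i.$$

Finally, $\sigma/k_1\le n^{-1/2}$, and $W(q_1,q_2)$ is a positive constant. This proves (iii), and Lemma 4 gives (a). ∎

**Proof of (b).** Here $f_0$ will be a staircase with many steps. Adding independent noise to its values then has an effect that depends mainly on the law of the noise modulo the step height.

*The amplitude laws.* Let $\varphi_i$ be the density of $N(0,i)$. For $\tau\in(0,1)$, Poisson summation gives

$$\Theta(v):=\sum_{r\in\mathbb Z}(\varphi_2-\varphi_1)(v+r\tau)=\frac2\tau\sum_{r\ge1}\Big(e^{-4\pi^2r^2/\tau^2}-e^{-2\pi^2r^2/\tau^2}\Big)\cos\frac{2\pi rv}\tau.$$

In particular $\Theta\not\equiv0$.

Let $B$ be the density of a sum of $2d+4$ independent uniform variables on $[-1/2,1/2]$. This spline is even, $C^2$ and compactly supported, and $\sum_rB(x+r)=1$. Its Fourier transform vanishes to order $2d+4$ at the nonzero multiples of $2\pi$; these are the familiar Strang–Fix conditions. Therefore $\psi(v)=B(v/\tau)\Theta(v)$ satisfies

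$$\int v^r\psi(v)\,dv=0\quad(0\le r\le2d),\qquad \sum_{r\in\mathbb Z}\psi(v+r\tau)=\Theta(v). \tag{10}$$

As $\tau\to0$, the support of $\psi$ shrinks to the origin and $\|\psi''\|_\infty\to0$. Fix $\tau$ so that the support lies in $[-1,1]$ and $\|\psi''\|_\infty\le\varphi_1(1)$. Since $\psi'(0)=0$, we then have $|\psi'|\le|\varphi_1'|$ everywhere.

It follows that $q_1=\varphi_1$ and $q_2=\varphi_1+\psi$ are even densities, nonincreasing on $[0,\infty)$, with equal moments up to order $2d$. The laws $\rho_i$ obtained from them by (9) satisfy (i).

*Convolution with a long lattice.* Let $\Upsilon$ be uniform on $\{\tau,2\tau,\dots,Q\tau\}$. Let $g$ be either $q_2-\varphi_2$ or $q_2-q_1$, and put

$$G(t)=\int_{-\infty}^tg,\qquad G^{\rm per}(t)=\sum_{r\in\mathbb Z}G(t-r\tau).$$

The function $G$ is odd and has Gaussian tails. Hence

$$\Big|\sum_{r=1}^QG(t-r\tau)-G^{\rm per}(t)1_{[0,Q\tau]}(t)\Big|\le Ce^{-|t|}+Ce^{-|t-Q\tau|},$$

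and consequently

$$\int\Big|\frac1Q\sum_{r=1}^QG(t-r\tau)\Big|\,dt=\int_0^\tau|G^{\rm per}|+O(1/Q).$$

For $g=q_2-\varphi_2$, (10) shows that $G^{\rm per}$ is constant; being odd, it is zero. For $g=q_2-q_1$, its derivative is $\Theta\not\equiv0$. Thus, for large $Q$,

$$W(\Upsilon*q_i,\Upsilon*\varphi_i)\le C/Q\quad(i=1,2),\qquad W(\Upsilon*q_1,\Upsilon*q_2)\ge c. \tag{11}$$

*The function $f_0$.* Choose powers of two $k_1=k$, $k_2=2k$ and $M$ satisfying (8), and a power of two $Q\asymp k^{1/3}$. Let $\mathcal J$ contain all cells.

Start from the staircase equal to $r\tau\sigma$ on $((r-1)/Q,r/Q]$. On the first cell of each step, replace it by the linear function rising from $(r-1)\tau\sigma$ to $r\tau\sigma$. The resulting $f_0$ has slopes at most $\sigma M=o(1)$ and satisfies (ii).

The modification has $L^1$ norm at most $Q\sigma/M\le\sigma/Q$. Since $Q$ divides $k$,

$$W(\beta_i,\sigma\cdot\Upsilon)\le\sigma/Q,\qquad W\big(\bar\mu_i,\sigma\cdot(\Upsilon*q_i)\big)\le\sigma/Q.$$

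Moreover $\gamma_{\sigma_{k_i}}=\sigma\cdot\varphi_i$ and $\sigma/Q\asymp\sqrt{Q/n}$. So (11) implies (iii). As $\sqrt{Q/n}\le Cn^{-4/9}$, Lemma 4 gives (b). ∎

## 4 On the Choice among Nested Partitions

Call $\mathcal K$ a *chain* if, of any two of its elements, one divides the other. When $k$ divides $k'$, each group for $k$ is a union of groups for $k'$. By (2), $\pi_{\hat\nu_k}\le\pi_{\hat\nu_{k'}}$ for every sample.

Gaussian smoothing can hide a large distance between two laws. The next lemma limits this effect for laws in convex order.

**Lemma 6.** *Let $\nu,\nu'$ be finitely supported probability laws with equal means, and suppose $\Phi=\pi_{\nu'}-\pi_\nu\ge0$. For all $s,\eta>0$,*

$$W(\nu,\nu')\le W(\nu*\gamma_s,\nu'*\gamma_s)+C\sqrt{s\eta}\,\big(S_s(\nu)+S_s(\nu')\big)+C\Big(\int(\Phi*\gamma_s-\eta)_+\Big)^{1/2}.$$

**Proof.** Let $G=F_{\nu'}-F_\nu$, so that $\Phi'=G$ almost everywhere. The oscillation of $G$ on an interval is at most the mass given to it by $\kappa=\nu+\nu'$. On the grid of scale $s$, put

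$$P_i=\sum_l\kappa(I_l)e^{-|i-l|},\qquad A_i=\int_{I_i}\Phi.$$

We claim the following local inequality of Landau–Kolmogorov type:

$$\int_{I_i}|G|\le\int_{I_i}|G*\gamma_s|+C\sqrt{P_iA_i}. \tag{12}$$

It is trivial if $A_i=0$. Suppose next that $A_i\ge s^2P_i$. For $t\in I_i$ and $Z\sim N(0,1)$,

$$|G(t)-G*\gamma_s(t)|\le\sum_l\kappa(I_l)P(|Z|\ge|i-l|-1)\le CP_i.$$

Since $sP_i\le\sqrt{P_iA_i}$, this gives (12).

If $0<A_i<s^2P_i$, cut $I_i$ into equal half-open intervals $J$ of length $h$, where $\frac12\sqrt{A_i/P_i}\le h\le\sqrt{A_i/P_i}$. The first and last thirds of $J$ each contain a point at which $0\le\Phi\le(3/h)\int_J\Phi$. The mean of $G$ between these points has absolute value at most $9h^{-2}\int_J\Phi$. Hence

$$|G|\le9h^{-2}\int_J\Phi+\kappa(J)\quad\text{on }J.$$

Integrating and summing over $J$ gives $\int_{I_i}|G|\le9A_i/h+hP_i\le19\sqrt{P_iA_i}$. This proves (12).

Because $\Phi\ge0$,

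$$A_i\le C\int_{I_i}\Phi*\gamma_s\le Cs\eta+C\int_{I_i}(\Phi*\gamma_s-\eta)_+.$$

Insert this in (12) and sum over $i$. The lemma follows from $\sum_i\sqrt{P_i}\le C(S_s(\nu)+S_s(\nu'))$, from $\sum_iP_i\le C$, and from the Cauchy–Schwarz inequality. ∎

Our rule uses auxiliary OLP estimators with too many intervals. For large $K$, the law $\hat\nu_K$ approximates $\mu*\gamma_{\sigma_K}$. An accurate $\hat\nu_k$ should therefore resemble $\hat\nu_K$ after the same smoothing.

For $l=0,1,\dots$ put

$$K_l=2^lK_0,\qquad s_l=\sqrt{K_l/n},\qquad \eta_l=n^{-1/9}/K_l.$$

We say that $k$ *passes level $l$* if $K_l\le n^{7/18}$ and

$$W(\hat\nu_k*\gamma_{s_l},\hat\nu_{K_l})\le2/K_l, \tag{13}$$

$$\int\big(|\pi_{\hat\nu_k*\gamma_{s_l}}-\pi_{\hat\nu_{K_l}}|-\eta_l\big)_+\le K_l^{-2}, \tag{14}$$

$$S_{s_l}(\hat\nu_k)\le\eta_l\sqrt n. \tag{15}$$

Let $\ell(k)$ be the first level that $k$ does not pass. We choose $\hat k\in\mathcal K$ to maximize $\ell(k)$. Ties are broken by minimizing $W(\hat\nu_k,\hat\nu_{K_0})$, and then by taking the smallest $k$.

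**Proposition 7.** *In model (1), for every chain $\mathcal K\subseteq\{1,\dots,n\}$ and every $f\in\mathcal L$, this rule satisfies*

$$E_fW(\hat\nu_{\hat k},\mu_f)\le\min\big\{Cn^{1/9}R_f(\mathcal K),\ R_f(\mathcal K)+Cn^{-1/3}\big\},$$

*where $C$ is an absolute constant.*

**Proof.** Let $k\in\mathcal K$ attain the oracle risk, and write $\varepsilon=R_f(k)$.

*Step 1: reduction to small oracle risk.* If $\hat k$ passes level 0, then (13) gives $W(\hat\nu_{\hat k},\hat\nu_{K_0})\le2/K_0+s_0\le C/K_0$. Otherwise no candidate passes level 0, and $\hat k$ minimizes the distance to $\hat\nu_{K_0}$. In both cases,

$$W(\hat\nu_{\hat k},\mu)\le W(\hat\nu_k,\mu)+2W(\hat\nu_{K_0},\mu)+C/K_0. \tag{16}$$

By (5), the risk is at most $\varepsilon+Cn^{-1/3}$. This proves the proposition when $\varepsilon\ge c_0n^{-4/9}$. From now on assume $\varepsilon<c_0n^{-4/9}$. Lemma 3(b) then gives $k<L_0n^{1/3}$, so $s_l\ge\sigma_k/\sqrt{L_0}$ for every $l$.

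*Step 2: candidates passing the same level are close.* Suppose two elements of $\mathcal K$ pass level $l$. Apply Lemma 6 to their estimators, with $s=s_l$ and $\eta=2\eta_l$. By (13)–(15), their distance is at most

$$C/K_l+C\eta_l\sqrt n\,\sqrt{s_l\eta_l}=C/K_l+Cn^{1/12}K_l^{-5/4}\le C/K_l.$$

Put $\ell=\ell(k)$ and $D_l=W(\hat\nu_{K_l},\mu_{K_l}*\gamma_{s_l})$. If $\ell\ge1$, both $k$ and $\hat k$ pass level $\ell-1$. If $\ell=0$, use (16) and $W(\hat\nu_{K_0},\mu)\le D_0+C/K_0$. Since $1/K_\ell=n^{1/9}\eta_\ell$, both cases give

$$W(\hat\nu_{\hat k},\mu)\le W(\hat\nu_k,\mu)+2D_0+Cn^{1/9}\eta_\ell. \tag{17}$$

*Step 3: the auxiliary estimators fluctuate little.* Suppose $l=0$ or $K_l\le n^{7/18}$, and write $K=K_l$, $s=s_l$. Lemma 1(a), (7) and Lemma 3(a) give

$$S_s(\nu_k)\le C\varepsilon\sqrt n. \tag{18}$$

By Lemma 3(a), we can couple $V\sim\nu_k$ with a uniform $U$ so that $E|V-f(U)|\le C\varepsilon$. Since $|f-f_K|\le1/K\le s$,

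$$P(|V-f_K(U)|>2s)\le C\varepsilon/s.$$

Lemma 1(b) and $\sqrt K/s=\sqrt n$ now give $S_s(\mu_K)\le C\varepsilon\sqrt n$. By (3), (4), (5) and (7),

$$ED_l^2\le C\varepsilon^2. \tag{19}$$

*Step 4: the oracle passes enough levels.* Let $Z=W(\hat\nu_k,\mu)+\varepsilon$, so that $EZ=2\varepsilon$ and $W(\hat\nu_k,\nu_k)\le CZ$. For each sample, apply Lemma 1(b) to an optimal coupling of $\nu_k$ and $\hat\nu_k$. With (18) and $\sqrt k/s_l\le\sqrt{L_0n}$, this gives

$$S_{s_l}(\hat\nu_k)\le C_1Z\sqrt n$$

for an absolute constant $C_1\ge2$.

If $\eta_l\ge C_1Z$, then $\eta_l\ge2\varepsilon\ge n^{-1/2}$ by (5). So $K_l\le n^{7/18}$, and (15) holds. Suppose that also $\eta_l\ge2D_l$. Then $Z+D_l\le\eta_l$, and

$$W(\hat\nu_k*\gamma_{s_l},\hat\nu_{K_l})\le Z+W(\mu,\mu_{K_l})+D_l\le2/K_l,$$

which is (13). Furthermore,

$$|\pi_{\hat\nu_k*\gamma_{s_l}}-\pi_{\hat\nu_{K_l}}|\le\eta_l+(\pi_\mu-\pi_{\mu_{K_l}})*\gamma_{s_l}.$$

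By (2), the last term is nonnegative and has integral $\frac12\|f-f_{K_l}\|_2^2\le K_l^{-2}$. This is (14).

Thus $k$ passes level $l$ under these two conditions, and so

$$\eta_\ell\le C_1Z+\sum_{l:\,K_l\le n^{7/18}}\eta_l\,1\{2D_l>\eta_l\}.$$

The $\eta_l$ form a geometric sequence. By (19) and Markov's inequality,

$$E\eta_\ell\le2C_1\varepsilon+\sum_l\eta_l\min\{1,C\varepsilon^2/\eta_l^2\}\le C\varepsilon.$$

Taking expectations in (17) completes the proof. ∎

Combining (6) with Propositions 5 and 7 determines both exponents.

**Corollary 8.** *In model (1), let $\mathcal D_n$ be the set of powers of two not exceeding $n$. For every $\delta>0$ and all sufficiently large $n$,*

$$n^{1/6-\delta}\le\Pi_n(\{1,\dots,n\})\le Cn^{1/6},\qquad n^{1/9-\delta}\le\Pi_n(\mathcal D_n)\le Cn^{1/9}.$$

Indeed, Proposition 5 applies to every estimator, and enlarging its two-element candidate sets can only decrease the oracle risk. The constants in the lower bounds are absorbed by using a smaller $\delta$.

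**Example.** The rule $k=\lceil n^{|r|^{2/3}}\rceil$ of [1], where $r$ is the sample correlation, was designed for nearly Gaussian pairs. On $\mathcal L$ it can be inconsistent. Let $X$ be uniform and $f(u)=|u-1/2|$. Then $r=O_P(n^{-1/2})$, so the rule selects $k\le2$ with probability tending to one. Both $\hat\nu_1$ and $\hat\nu_2$ converge to $\delta_{1/4}$, whereas $\mu$ is uniform on $[0,1/2]$. The error therefore tends to $1/8$ in probability. By (5), the rule of Proposition 7 with $\mathcal K=\mathcal D_n$ has risk $O(n^{-1/3})$ on all of $\mathcal L$.

## 5 Conclusion

For Lipschitz regression with standard normal noise, no choice of the number of OLP intervals stays within a constant factor of the oracle in Kantorovich risk. The unavoidable factor is $n^{1/6+o(1)}$ over all values of $k$ and $n^{1/9+o(1)}$ over the powers of two. The difference comes from the convex order between estimators built on nested partitions. The two factors refer to different oracles, so the smaller one does not by itself mean a smaller risk.

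These are worst-case statements, and the difficult regression functions depend on $n$. The rule of Section 4 uses the known noise law. Correlated Gaussian pairs lie outside our model, because the normal quantile function is not Lipschitz. We have not determined the factors hidden in $n^{o(1)}$, the exponents for other smoothness classes, or the price of selection in the Kolmogorov metric.
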